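# How Accurate Must the Score Jacobian Be? Stability Limits of the Probability Flow ODE Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow ODE sampler converts noise into data through $T$ deterministic maps built from learned score functions. Li, Wei, Chen and Chi (2023) showed that, in dimension $d$, estimation errors add at most the order of $\sqrt{d\log^3T}\,\varepsilon_{\sf score}+d(\log T)\,\varepsilon_{\sf Jacobi}$ to its total variation error. We determine how far this can be improved under the same assumptions. The factor $d$ in the second term is optimal, by an example based on Ornstein's $L^1$ non-inequality. Yet one extra logarithm reduces it to $\sqrt d$: we prove the bound
$$\frac{d\log^2T}{T}+\varepsilon_{\sf score}\log T+\min\{d,\sqrt d\log T\}\,\varepsilon_{\sf Jacobi}\log T .$$
For every data distribution, the second term of this bound is sharp and the third is sharp up to one logarithm. Weaker metrics do not help. A Jacobian error of order $1/\sqrt{d\log T}$, with negligible score error, can steer the sampler to an arbitrary output distribution.

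**Keywords:** diffusion models, probability flow ODE, lower bounds, Jacobian error, Ornstein's non-inequality

## 1 Introduction

Diffusion models generate data by learning to undo the addition of noise (Ho et al., 2020; Song et al., 2021). They involve two processes in $\mathbb R^d$:

1. a forward process $X_0\to\cdots\to X_T$, which turns a data point into nearly Gaussian noise;
2. a reverse process $Y_T\to\cdots\to Y_1$, whose laws $p_t$ should match the forward laws $q_t$.

In the probability flow ODE sampler, each reverse step is deterministic. Li et al. (2023) observed that a small $\ell_2$ score error $\varepsilon_{\sf score}$ is then not enough for convergence in total variation (TV). They also assumed a bound $\varepsilon_{\sf Jacobi}$ on the mean spectral norm of the Jacobian error, and proved
$$\mathsf{TV}(q_1,p_1)\lesssim \frac{d^2\log^4T}{T}+\frac{d^6\log^6T}{T^2}+\sqrt{d\log^3T}\,\varepsilon_{\sf score}+d(\log T)\,\varepsilon_{\sf Jacobi}.\tag{1}$$
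Later work reduced the discretization terms to $\widetilde O(d/T)$ but kept the factors $\sqrt d$ and $d$ on the estimation errors (Li et al., 2024a). These factors dictate how well the model must be trained, and extra sampling steps cannot compensate for them.

**This paper.** We study the last two terms of (1), leaving the sampler and the assumptions unchanged.

- *An improvement by $\sqrt d$ in both terms.* Estimation errors cost only $\widetilde O(\varepsilon_{\sf score}+\sqrt d\,\varepsilon_{\sf Jacobi})$ (Theorem 1). This is attained for every data distribution (Theorem 2).
- *Optimality of the original Jacobian term.* The improvement cannot come for free. The term $d(\log T)\varepsilon_{\sf Jacobi}$ cannot be replaced by $o(d)(\log T)\varepsilon_{\sf Jacobi}$ (Theorem 3).
- *No relief from weaker metrics.* Li et al. (2023) asked whether the Wasserstein distance would allow the Jacobian assumption to be relaxed. Up to logarithms, it does not (Theorem 4).

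**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $J_f$ for the Jacobian of $f$. The standard Gaussian law and its density are both denoted by $\gamma$, and $f_\#\mu$ is the image of $\mu$ under $f$. A function is *periodic* if it has period $2\pi$ in each coordinate, and $\operatorname{avg}f$ is then its mean over a period. The constants $c,C>0$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the constants $c_0,c_1,c_R$ of Section 3.1. Throughout, $T$ exceeds such a constant.

## 2 Preliminaries

**The forward process.** Draw $X_0\sim p_{\sf data}$ and independent $W_t\sim\gamma$, and set $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{\beta_t}W_t$ with $\alpha_t=1-\beta_t$. Writing $\overline\alpha_t=\prod_{k\le t}\alpha_k$, we have
$$X_t=\sqrt{\overline\alpha_t}X_0+\sqrt{1-\overline\alpha_t}\,\overline W_t,\qquad \overline W_t\sim\gamma .$$
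The density of $X_t$ is $q_t$, and its score function is $s_t^\star=\nabla\log q_t$.

**The reverse process.** Given estimates $s_t$ of $s_t^\star$, the sampler draws $Y_T\sim\gamma$ and computes
$$Y_{t-1}=\Phi_t(Y_t),\qquad \Phi_t(x)=\frac1{\sqrt{\alpha_t}}\Big(x+\frac{\beta_t}2s_t(x)\Big),\qquad t=T,\dots,2 .$$
The law of $Y_t$ is $p_t$. When the exact scores are used, we write $\Phi_t^\star$ and $p_t^\star$.

## 3 Main results

### 3.1 Assumptions and learning rates

We adopt the setting of Li et al. (2023).

**Assumption 1.** $\frac1T\sum_{t=1}^T\mathbb E\|s_t(X_t)-s_t^\star(X_t)\|^2\le\varepsilon_{\sf score}^2$.

**Assumption 2.** Each $s_t$ is continuously differentiable, and $\frac1T\sum_{t=1}^T\mathbb E\|J_{s_t}(X_t)-J_{s_t^\star}(X_t)\|\le\varepsilon_{\sf Jacobi}$.

Estimates obeying both are called *$(\varepsilon_{\sf score},\varepsilon_{\sf Jacobi})$-accurate*.

**Target data distributions.** We require only that $\|X_0\|\le R=T^{c_R}$ almost surely, for a constant $c_R>0$. All four theorems, including the lower bounds, hold for every such distribution.

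**Learning rate schedule.** Fix a large constant $c_0$, and take $c_1$ large in terms of $c_0$ and $c_R$. Put
$$b=\frac{c_1\log T}T,\qquad \beta_1=T^{-c_0},\qquad \beta_t=b\min\{\beta_1(1+b)^t,1\}\quad(t\ge2).$$

### 3.2 An improved guarantee and its sharpness

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathsf{TV}(q_1,p_1)\lesssim\frac{d\log^2T}T+\varepsilon_{\sf score}\log T+\min\{d,\sqrt d\log T\}\,\varepsilon_{\sf Jacobi}\log T .$$

**Theorem 2.** *Let $\varepsilon,\varepsilon'>0$.*

*(a) Some $(\varepsilon,0)$-accurate estimates give $\mathsf{TV}(q_1,p_1)\ge c\min\{1,\varepsilon\log T\}-Cd\log^2T/T$.*

*(b) Some $(\varepsilon',\varepsilon)$-accurate estimates give $\mathsf{TV}(q_1,p_1)\ge c\min\{1,\sqrt d\,\varepsilon\log T\}-Cd\log^2T/T$.*

**Required accuracy.** To reach TV distance $\epsilon$ in $\widetilde O(d/\epsilon)$ steps, it suffices that
$$\varepsilon_{\sf score}\le \frac{c\,\epsilon}{\log T},\qquad \varepsilon_{\sf Jacobi}\le \frac{c\,\epsilon}{\sqrt d\log^2T}.$$
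By Theorem 2, the first condition is optimal up to a constant, and the second up to a factor of order $\log T$.

**Comparisons to previous works.** To our knowledge, the best previous bound for this sampler under Assumptions 1 and 2 is that of Li et al. (2024a):
$$\frac{d\log^4T}T+\sqrt d(\log^2T)\,\varepsilon_{\sf score}+d(\log^2T)\,\varepsilon_{\sf Jacobi},\qquad\text{for } T\gtrsim d^2\log^5T .$$
Theorem 1 gains at least a factor $\sqrt d$ in each estimation term. It also saves two logarithms in the first term and has no burn-in condition.

For the closely related DDIM sampler, Tang and Yan (2025) and Liang et al. (2025) prove bounds with no explicit factor of $d$ on the estimation errors. Both use stronger error measures that include the mean square of the *trace* of the Jacobian error, and the trace can be $d$ times the spectral norm. The former also controls $\langle s_t-s_t^\star,s_t^\star\rangle$, and the latter also controls second derivatives of the error.

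### 3.3 The factor $d$ is optimal without the extra logarithm

**Theorem 3.** *For each $d$ there is $\kappa_d>0$ with the following property. For all $\varepsilon'>0$ and $0<\varepsilon\le\kappa_d/\log T$, some $(\varepsilon',\varepsilon)$-accurate estimates give*
$$\mathsf{TV}(q_1,p_1)\ge\frac{1}{16}\,d\,\varepsilon\log T-\frac{Cd\log^2T}T .$$

**Consequence for (1).** Fix $d$, and suppose a bound
$$\mathsf{TV}(q_1,p_1)\le r(T)+K'(T)\,\varepsilon_{\sf score}+K\varepsilon_{\sf Jacobi}\log T$$
holds with $r(T)\to0$. Take $\varepsilon=\kappa_d/\log T$, then let $\varepsilon'\to0$ and $T\to\infty$. This gives $K\ge d/16$. By Theorem 1, the factor $d$ can be seen above the discretization term only when $\log T\gtrsim\sqrt d$.

**The first moment is the borderline case.** If the norm in Assumption 2 is raised to a power $r\in(0,1)$, no guarantee survives. Both errors can then be arbitrarily small while $\mathsf{TV}(p_1,p_1^\star)$ is arbitrarily close to $1$; see the end of Section 5.3.

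### 3.4 Weaker metrics do not help

**Theorem 4.** *Let $C\log T\le d\le T$ and $\rho\in[1/T,1]$. Let $\nu$ be any distribution on the ball of radius $TR$ centered at the origin. There are smooth estimates with*
$$\varepsilon_{\sf score}\le T^{-10},\qquad \varepsilon_{\sf Jacobi}\le\frac{C\rho}{\sqrt{d\log T}},$$
*an event $\mathcal A$ of probability $\rho$, and a random vector $Y'$ whose law given $\mathcal A$ is $\nu$, such that*
$$\mathbb P\big(\mathcal A\cap\{\|Y_1-Y'\|>T^{-10}\}\big)\le T^{-10}.$$

With $\rho=1$, the sampler essentially outputs $\nu$, whatever the data. For general $\rho$, take $\nu$ to be the point mass at $10Re_1$. Since $q_1$ has negligible mass on $\{x_1>2R\}$, the bounded Lipschitz distance between $p_1$ and $q_1$ is $\gtrsim\rho$, and their 1-Wasserstein distance is $\gtrsim\rho R$. Up to logarithms, weak convergence therefore requires the same Jacobian accuracy that already gives TV convergence.

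## 4 Other related works

**Score errors in diffusion sampling.** Assumption 1 alone suffices for stochastic samplers (Chen et al., 2023). For deterministic ones, Huang et al. (2024) impose derivative bounds on the estimates, and Li et al. (2024b) control the divergence of the error. Cont (2026) discusses why the score matching loss does not control the learned flow.

Zhou (2026) shows that Wasserstein distances can diverge under small score error. There the cause is rare trajectories, and weak convergence still holds, whereas Theorem 4 moves the bulk of the distribution. Vardanyan and Dalalyan (2027) obtain Wasserstein guarantees when errors are controlled pointwise or along the sampler's own trajectory.

**Estimates in $L^1$.** Our proofs rely on three ideas from analysis.

- The decomposition in Appendix A.2 adapts the obstacle method of Ouyang, Spector and Stockdale (2026). Chen et al. (2026) carried that method to the Ornstein–Uhlenbeck operator to obtain dimension-free weak-type and divergence inequalities; see also Gutiérrez and Manfredi (2026).
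- The semigroup argument for Lemma 2(b) is in the spirit of Ambrosio et al. (2018) and Shaposhnikov (2021).
- Lemma 3 is a case of the extension by Kirchheim and Kristensen (2016) of the non-inequality of Ornstein (1962), and we follow their approach.

We claim no novelty for these methods, and we prove the versions that we need.

## 5 Analysis

### 5.1 Preliminary facts

The three lemmas below are proved in Appendix A.

**Learning rates.** Put $h_t=\beta_t/(1-\overline\alpha_t)$. Li et al. (2023, Section 5.1 and Appendix A.2) show that $h_t\le4b$ for $t\ge2$, and that $\beta_t=b$ for $t\ge T/2$. As $c_1$ is large, it follows that
$$\sqrt{\overline\alpha_t}\,R\le T^{-50}\qquad(t\ge3T/4).\tag2$$
If $d\le T$, convexity of the KL divergence and Pinsker's inequality then give $\mathsf{TV}(q_T,\gamma)\le T^{-40}$.

**Exact scores.** Let $\Sigma_t(x)=\mathrm{Cov}(\overline W_t\mid X_t=x)$. Differentiating $q_t$ gives
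$$s_t^\star(x)=-\frac{x-\sqrt{\overline\alpha_t}\,\mathbb E[X_0\mid X_t=x]}{1-\overline\alpha_t},\qquad J_{s_t^\star}=-\frac{I-\Sigma_t}{1-\overline\alpha_t}.\tag3$$
Thus $\sqrt{\alpha_t}\Phi_t^\star$ has Jacobian $(1-\frac{h_t}2)I+\frac{h_t}2\Sigma_t\succeq(1-\frac{h_t}2)I$, so $\Phi_t^\star$ is a diffeomorphism of $\mathbb R^d$. For $t\ge3T/4$, (2) and (3) yield
$$\|s_t^\star(x)+x\|\le2T^{-50}(1+\|x\|),\qquad\|J_{s_t^\star}+I\|\le T^{-50},\qquad\Sigma_t\preceq I .\tag4$$

The first lemma is a discrete form of a covariance estimate used by Benton et al. (2024) and Li et al. (2024a).

**Lemma 1.** *If $h_t\le1/(2d)$ for all $t\ge2$, then $\sum_{t=2}^Th_t\,\mathbb E\|\Sigma_t(X_t)\|_{\rm F}^2\lesssim d\log T$.*

**Vector fields under the Gaussian measure.** Define the Gaussian divergence $\delta u(w)=\langle w,u(w)\rangle-\operatorname{tr}J_u(w)$. For $u$ in the Sobolev space $H^1(\gamma)$, two integrations by parts give the standard identity
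$$\mathbb E_\gamma(\delta u)^2=\mathbb E_\gamma\|u\|^2+\mathbb E_\gamma\operatorname{tr}(J_u^2)\le\mathbb E_\gamma\|u\|^2+\mathbb E_\gamma\|J_u\|_{\rm F}^2.\tag5$$
This replaces a trace by a Frobenius norm, which is the source of the gain $\sqrt d$. Assumption 2 provides only a first moment, so we need a substitute for (5).

**Lemma 2.** *Let $u:\mathbb R^d\to\mathbb R^d$ be $C^1$ with compact support. Put $m=\mathbb E_\gamma\|u\|$ and $a=\mathbb E_\gamma\|J_u\|_{\rm F}$.*

*(a) $\mathbb E_\gamma\min\{|\delta u|,1\}\lesssim m+\min\{\sqrt d\,a,\ a\log T+T^{-2}\}$.*

*(b) There is a set $\Omega$ with $\gamma(\Omega^{\rm c})\lesssim m+a$ such that $\|u(x)-u(y)\|\le\frac12\|x-y\|$ for all $x,y\in\Omega$.*

Without the logarithm, the trace enjoys no cancellation in $L^1$.

**Lemma 3.** *For every $0<K<d$, some smooth periodic $u:\mathbb R^d\to\mathbb R^d$ satisfies $\operatorname{avg}|\operatorname{tr}J_u|>K\operatorname{avg}\|J_u\|$.*

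### 5.2 Analysis for the upper bound (Theorem 1)

We may assume $d\le T$ and $h_t\le1/(2d)$ for $t\ge2$, since otherwise the bound is trivial. Like Li et al. (2023), we compare densities by a change of variables. Assumptions 1 and 2 do not make $\Phi_t$ injective, so we first find a large set on which it is.

**Step 1: reduction to one step.** By the data processing inequality,
$$\mathsf{TV}(q_1,p_1)\le\mathsf{TV}(q_T,\gamma)+\sum_{t=2}^T\mathsf{TV}\big((\Phi_t)_\#q_t,q_{t-1}\big).\tag6$$
Fix $t$. Write $h=h_t$, $\sigma=\sqrt{1-\overline\alpha_t}$, $W=\overline W_t$, and
$$Z=\frac{\sqrt{\overline\alpha_t}X_0}\sigma,\qquad X=\frac{X_t}\sigma=Z+W,\qquad X'=\frac{\sqrt{\alpha_t}X_{t-1}}\sigma .$$
Given $Z$, the vector $X'$ has law $\mathcal N(Z,(1-h)I)$. Let $g(x)=\mathbb E[W\mid X=x]$ and $\Sigma(x)=\Sigma_t(\sigma x)=I-J_g(x)$. The $t$-th term of (6) is the TV distance between the laws of $\phi(X)$ and $X'$, where
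$$\phi(x)=x-\frac h2g(x)+u(x),\qquad u(x)=\frac{\beta_t}{2\sigma}(s_t-s_t^\star)(\sigma x).$$
Put $m_t=\mathbb E\|u(X)\|$ and $a_t=\mathbb E\|J_u(X)\|_{\rm F}$. We shall prove
$$\mathsf{TV}\big((\Phi_t)_\#q_t,q_{t-1}\big)\lesssim h^2\big(d+\mathbb E\|\Sigma(X)\|_{\rm F}^2\big)+m_t+\min\{\sqrt d\,a_t,\ a_t\log T+T^{-2}\}.\tag7$$
It suffices to do so for compactly supported $u$. The general case follows by multiplying $u$ by a smooth cutoff $\chi(x/n)$ and letting $n\to\infty$.

**Step 2: a good set for each value of $Z$.** Fix $z$ and let $u_z(w)=u(z+w)$. Below, $g,\Sigma,u,J_u$ are evaluated at $x=z+w$. Define
$$\begin{aligned}M(z,w)&=\langle w,w-g\rangle-\operatorname{tr}\Sigma,\\ \Delta(z,w)&=h^2\big(\|g\|^2+\operatorname{tr}\Sigma+\|\Sigma\|_{\rm F}^2\big)+\|u\|+\|J_u\|_{\rm F}+\min\{|\delta u_z(w)|,1\}.\end{aligned}$$
Let $\Omega_z$ be the set that Lemma 2(b) provides for $u_z$, and put
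$$\mathcal G_z=\big\{w\in\Omega_z:\ \|u\|\le1,\ \|J_u\|_{\rm F}\le\tfrac18,\ h\|\Sigma\|_{\rm F}\le\tfrac12,\ |\delta u_z(w)|\le1\big\}.$$
Lemma 2(b) and Markov's inequality give $\gamma(\mathcal G_z^{\rm c})\lesssim\mathbb E\,\Delta(z,W)$.

The map $x-\frac h2g(x)$ has a symmetric Jacobian $\succeq\frac34I$, so it multiplies distances by at least $\frac34$. Since $u$ is $\frac12$-Lipschitz on $z+\mathcal G_z$, the map $\phi$ is injective there.

**Step 3: the density ratio on the good set.** Write $J_\phi=k(I+D)$, where $k=1-h/2$ and $D=(\frac h2\Sigma+J_u)/k$. On $\mathcal G_z$ we have $\|D\|_{\rm F}\le\frac12$, so the power series of the logarithm gives
$$\log\det J_\phi\ge d\log k+\operatorname{tr}D-\|D\|_{\rm F}^2 .$$
Let $f_z$ be the density of $\mathcal N(z,(1-h)I)$. Expanding the square,
$$\log\frac{f_z(\phi(x))}{\gamma(w)}=-\frac d2\log(1-h)-\frac{h\langle w,w-g\rangle+2\langle w,u\rangle+\|u-\frac h2g\|^2}{2(1-h)} .$$
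Add the two displays and use $k^2\ge1-h$. Replacing $1/k$ by $1/(1-h)$ in $\operatorname{tr}D$ costs $O(h^2\operatorname{tr}\Sigma+h\sqrt d\|J_u\|_{\rm F})=O(\Delta)$. With $\tilde h=\frac h{2(1-h)}\le h$, the inequality $e^y\ge1+y$ gives
$$\frac{f_z(\phi(x))\det J_\phi(x)}{\gamma(w)}\ge1-\tilde hM-C\Delta\qquad(w\in\mathcal G_z).\tag8$$

**Step 4: averaging over $Z$.** Let $A$ be a Borel set and $S=\phi^{-1}(A)$. By injectivity, the area formula and (8),
$$\begin{aligned}\mathbb P(X'\in A\mid Z=z)&\ge\mathbb E\big[\mathbf 1_S(z+W)\mathbf 1_{\mathcal G_z}(W)(1-\tilde hM-C\Delta)\big]\\&\ge\mathbb E\big[\mathbf 1_S(z+W)(1-\tilde hM)\big]-C'\,\mathbb E\big[\Delta+h^2M^2\big].\end{aligned}$$
The last step uses $h|M|\mathbf 1_{\mathcal G_z^{\rm c}}\le h^2M^2+\mathbf 1_{\mathcal G_z^{\rm c}}$. The resulting inequality no longer involves $\mathcal G_z$, and we average it over $z$. The linear term vanishes, because
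$$\mathbb E[M(Z,W)\mid X]=\mathbb E[\|W\|^2\mid X]-\|g(X)\|^2-\operatorname{tr}\Sigma(X)=0 .$$
As $A$ is arbitrary, the left side of (7) is $\lesssim\mathbb E[\Delta+h^2M^2]$.

For fixed $z$, the function $M$ is the Gaussian divergence of $w\mapsto w-g(z+w)$, whose Jacobian is $\Sigma$. Hence (5) gives $\mathbb EM^2=\mathbb E\operatorname{tr}\Sigma+\mathbb E\|\Sigma\|_{\rm F}^2$. Also $\mathbb E\|g\|^2+\mathbb E\operatorname{tr}\Sigma=d$. Applying Lemma 2(a) to each $u_z$ and averaging now proves (7).

**Step 5: summation.** We have $\beta_t\le\beta_t/\sigma\le h_t\le4b$ and $\|\cdot\|_{\rm F}\le\sqrt d\|\cdot\|$. The two assumptions therefore give
$$\sum_tm_t\lesssim\varepsilon_{\sf score}\log T,\qquad\sum_ta_t\lesssim\sqrt d\,\varepsilon_{\sf Jacobi}\log T .$$
By Lemma 1, the first terms in (7) sum to $O(d\log^2T/T)$. Substituting into (6) completes the proof. ∎

### 5.3 Analysis for the lower bounds (Theorems 2 and 3)

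We may assume $d\le T$. Otherwise the asserted lower bounds are negative, provided that $\kappa_d\le1/d$. By Theorem 1 with exact scores,
$$\mathsf{TV}(q_1,p_1)\ge\mathsf{TV}(p_1,p_1^\star)-Cd\log^2T/T,$$
so it is enough to bound $\mathsf{TV}(p_1,p_1^\star)$ from below. Throughout, put
$$\omega=\frac{1-b/2}{\sqrt{1-b}}\in[1,1+b^2].$$

**Step 1: a constant error (Theorem 2(a)).** Let $n=\lfloor T/4\rfloor$ and $\tilde\varepsilon=\min\{\varepsilon,1/(c_1\log T)\}$. Set $s_t=s_t^\star+\tilde\varepsilon e_1$ for $t>T-n$, and $s_t=s_t^\star$ otherwise. These estimates are $(\varepsilon,0)$-accurate. By (4) and $\omega^n\le2$,
$$Y_{T-n}=\omega^nY_T+\mu e_1+O\big(T^{-49}(1+\|Y_T\|)\big),\qquad \tfrac12nb\tilde\varepsilon\le\mu\le1 .$$
With exact scores, the same holds with $\mu=0$. The two probabilities of $\{x_1>0\}$ thus differ by at least $c\mu-T^{-40}$. The remaining steps apply the same diffeomorphism to both processes, which preserves the TV distance. This proves Theorem 2(a).

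**Step 2: from periodic fields to score estimates.**

**Lemma 4.** *Let $u$ be smooth and periodic, with $\sup\|J_u\|\le\frac12$ and $\operatorname{avg}\|J_u\|\le\varepsilon\log T$. For every $\varepsilon'>0$, some $(\varepsilon',\varepsilon)$-accurate estimates give*
$$\mathsf{TV}(p_1,p_1^\star)\ge\tfrac14\operatorname{avg}|\det(I+J_u)-1| .$$

*Proof.* For $\eta>0$, the map $\psi(x)=x+\eta u(x/\eta)$ is a diffeomorphism. Use exact scores for $t<T$, and define $s_T$ by $\Phi_T=\Phi_T^\star\circ\psi$. With $F=\sqrt{\alpha_T}\Phi_T^\star$, this means
$$s_T-s_T^\star=\frac2b(F\circ\psi-F).$$
By (4), $\|J_F\|\le1$. So this error tends to zero uniformly as $\eta\to0$, and its Jacobian has norm at most
$$\frac2b\Big(\|J_u(x/\eta)\|+\|J_F(\psi(x))-J_F(x)\|\Big).$$
Under $q_T$, the mean of the first summand tends to $\operatorname{avg}\|J_u\|$, by the Riemann–Lebesgue lemma for periodic functions. The mean of the second tends to $0$ by dominated convergence. The left side of Assumption 2 is thus at most $2\varepsilon/c_1+o(1)$, which is below $\varepsilon$ for small $\eta$.

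Since the exact steps are diffeomorphisms,
$$\mathsf{TV}(p_1,p_1^\star)=\mathsf{TV}(\psi_\#\gamma,\gamma)=\frac12\int\big|\gamma(\psi(x))\det J_\psi(x)-\gamma(x)\big|\,dx .$$
As $\eta\to0$, this tends to $\frac12\operatorname{avg}|\det(I+J_u)-1|$. ∎

**Step 3: independent oscillations (Theorem 2(b)).** Take $u_j(x)=\kappa\sin x_j$ with $\kappa=\min\{\varepsilon\log T,1/(2\sqrt d)\}$. Then $\det(I+J_u)=\prod_j(1+\kappa\cos x_j)$. The test function
$$f(x)=\operatorname{Im}\prod_{j=1}^d\Big(1+\frac{\mathrm i\cos x_j}{\sqrt d}\Big)$$
satisfies $|f|\le2$ and $\operatorname{avg}f=0$, while
$$\operatorname{avg}\big(f\det(I+J_u)\big)=\operatorname{Im}\Big(1+\frac{\mathrm i\kappa}{2\sqrt d}\Big)^d\ge\sin\Big(d\arctan\frac\kappa{2\sqrt d}\Big)\ge\frac{\kappa\sqrt d}4 .$$
Hence $\operatorname{avg}|\det(I+J_u)-1|\ge\kappa\sqrt d/8$, and Lemma 4 proves Theorem 2(b).

**Step 4: coherent oscillations (Theorem 3).** By Lemma 3, there is a smooth periodic $u_0$ with $\operatorname{avg}\|J_{u_0}\|=1$ and $\operatorname{avg}|\operatorname{tr}J_{u_0}|>d/2$. It depends only on $d$. We have $\det(I+\kappa J_{u_0})-1=\kappa\operatorname{tr}J_{u_0}+O_d(\kappa^2)$. So there is $\kappa_d\in(0,1/d]$ such that, for all $\kappa\le\kappa_d$,
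$$\kappa\sup\|J_{u_0}\|\le\tfrac12,\qquad\operatorname{avg}|\det(I+\kappa J_{u_0})-1|\ge\kappa d/4 .$$
Apply Lemma 4 to $\kappa u_0$ with $\kappa=\varepsilon\log T$. ∎

**Moments below one.** Fix an integer $n$ and $\tau>0$. Let $u=(v(x_1),0,\dots,0)$, where $v$ is smooth and periodic and $|v'|\le C_n/\tau$. Choose $v$ to equal $-\frac{2\pi}n\lfloor\frac{nx_1}{2\pi}\rfloor$ on all but a fraction $\tau$ of $[0,2\pi)$. For $r<1$, we have $\operatorname{avg}\|J_u\|^r\le C_n^r\tau^{1-r}$.

Build estimates from $u$ as in Lemma 4. The pointwise error bounds there did not use $\|J_u\|\le\frac12$. So the score error and the $r$-th moment of the Jacobian error both vanish as $\eta\to0$ and then $\tau\to0$. However, $\psi$ sends mass at least $1-\tau-o(1)$ into a set of Gaussian measure $1/n+o(1)$. Taking $n$ large proves the claim in Section 3.3.

### 5.4 Analysis for weaker metrics (Theorem 4)

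The first reverse step squeezes a fraction $\rho$ of the samples into a set that the forward process almost never visits. The second redirects them at almost no cost. Exact scores are used for $t\le T-2$. Put
$$R'=T^{4c_1+c_R+2},\qquad L=\log(T^{80}R'^2),\qquad\kappa=30\sqrt{\frac L{d-1}},\qquad\eta=T^{-20}.$$
The hypothesis $d\ge C\log T$ ensures $\kappa\le\frac14$.

**Step 1: squeezing.** Choose $r\in[-\infty,\infty)$ so that $\mathcal A=\{(Y_T)_1\ge r\}$ has probability $\rho$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[r,\infty)$ and to $0$ on $(-\infty,r-\rho]$, with $|\theta'|\le2/\rho$. Define
$$\psi(x)_1=x_1,\qquad\psi(x)_j=x_j+\kappa\,\theta(x_1)\,\eta\sin(x_j/\eta)\quad(j\ge2).$$
Then $\|\psi(x)-x\|\le\eta\sqrt d$ and $\|J_\psi(x)-I\|\le2\kappa\mathbf 1\{x_1>r-\rho\}$. In particular, $\psi$ is a diffeomorphism with $\|J_{\psi^{-1}}\|\le2$. Set
$$s_T(x)=-x+\frac{2-b}b\big(\psi(x)-x\big),\qquad\text{so that}\qquad Y_{T-1}=\omega\psi(Y_T).$$
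By (4), the root mean square error of $s_T$ is $O(T^{-18})$. Since $q_T(x_1>r-\rho)\le3\rho$, its mean Jacobian error is at most $T^{-50}+12\kappa\rho/b$. After division by $T$, this is $O(\rho/\sqrt{d\log T})$.

The matrix $J_\psi$ is triangular, so
$$\ell(x):=\log\det J_\psi(x)=\sum_{j\ge2}\log\big(1+\kappa\theta(x_1)\cos(x_j/\eta)\big).$$
Given $\mathcal A$, the summands of $\ell(Y_T)$ are independent and lie in $[-2\kappa,\kappa]$. Because $\log(1+y)\le y-y^2/3$ for $|y|\le\frac12$, each has mean at most $\kappa e^{-1/(2\eta^2)}-\kappa^2/6\le-\kappa^2/7$. Hoeffding's inequality gives
$$\mathbb P\Big(\ell(Y_T)>-\frac{\kappa^2(d-1)}{14}\ \Big|\ \mathcal A\Big)\le e^{-\kappa^2(d-1)/882}\le e^{-L}.$$
Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi(w)=\zeta(\ell(w)+L+1)\,\zeta(\|w\|^2-T^2)$. Then
$$\|\nabla\chi\|\le T^{21},\qquad\mathbb P\big(\mathcal A\cap\{\chi(Y_T)\ne1\}\big)\le e^{-L}+e^{-T}.\tag9$$

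**Step 2: the squeezed set is rare for the forward process.** By (2), $q_{T-1}(y)\le(1+o(1))\gamma(y)$ whenever $\|y\|\le3T$. Also $\omega^d=1+o(1)$. On the support of $\chi$ we have $\gamma(\omega\psi(w))\le\gamma(\psi(w))\le(1+o(1))\gamma(w)$. There, the density of $\psi^{-1}(X_{T-1}/\omega)$ therefore obeys
$$\omega^dq_{T-1}(\omega\psi(w))\,e^{\ell(w)}\le2e^{-L}\gamma(w).\tag{10}$$

**Step 3: choosing the destination.** Let $\Psi=\Phi_2^\star\circ\cdots\circ\Phi_{T-2}^\star$. By (3),
$$(1-h_t/2)(\|x\|+R)\le\|\Phi_t^\star(x)\|+R .$$
Hence $\|\Psi^{-1}(y)\|\le T^{4c_1}(\|y\|+R)$, and $\nu'=(\Psi^{-1})_\#\nu$ is supported in the ball of radius $R'$.

By Brenier's (1991) theorem, some $R'$-Lipschitz convex function on $\mathbb R^d$ has a gradient $H_0$ that pushes the law of $Y_T$ given $\mathcal A$ to $\nu'$. Set $Y'=\Psi(H_0(Y_T))$, which has law $\nu$ given $\mathcal A$.

Let $H$ be a mollification of $H_0$. Then $\|H\|\le R'$ and $J_H\succeq0$, so
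$$\mathbb E_\gamma\|J_H\|\le\mathbb E_\gamma\operatorname{tr}J_H=\mathbb E_\gamma\langle w,H(w)\rangle\le R'\sqrt d .\tag{11}$$
Mollifications converge almost everywhere and $\Psi$ is continuous. We can thus choose $H$ so that $\|\Psi(H(Y_T))-Y'\|\le T^{-10}$ with probability at least $1-T^{-11}$.

**Step 4: redirecting.** Writing $w=\psi^{-1}(y/\omega)$, set
$$s_{T-1}(y)=-y+e(y),\qquad e(y)=\frac{2\sqrt{1-b}}b\,\chi(w)\big(H(w)-\omega y\big).$$
Then $\Phi_{T-1}(y)=\omega y+\chi(w)(H(w)-\omega y)$. Whenever $\chi(Y_T)=1$, we get $Y_{T-2}=H(Y_T)$ and so $Y_1=\Psi(H(Y_T))$. Together with (9), this proves the claim about the output.

It remains to bound the errors of $s_{T-1}$. Both $e$ and $J_e$ vanish unless $w$ lies in the support of $\chi$. There,
$$\|e\|\le2TR',\qquad\|J_e\|\lesssim T^{22}R'+T\|J_H(w)\| .$$
By (10) and (11),
$$\mathbb E\|e(X_{T-1})\|^2+\mathbb E\|J_e(X_{T-1})\|\lesssim e^{-L}T^{22}R'^2\le T^{-50}.$$
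Combining this with (4) and Step 1 gives the stated bounds on $\varepsilon_{\sf score}$ and $\varepsilon_{\sf Jacobi}$. ∎

## 6 Discussion

Up to logarithms, the worst-case cost of estimation errors for this sampler is $\varepsilon_{\sf score}+\sqrt d\,\varepsilon_{\sf Jacobi}$, for every data distribution. The Jacobian term of Li et al. (2023) is nonetheless optimal in the form in which they stated it.

Several questions remain. When $T$ is polynomial in $d$, Theorems 1 and 2(b) differ by a factor $\log T$, which we have not closed. Our proof of Lemma 3 gives no estimate of $\kappa_d$, so we do not know how large $T$ must be for the factor $d$ to appear, beyond $\log T\gtrsim\sqrt d$. Finally, we make no optimality claim for the discretization term.

## Appendix A Proofs of the preliminary facts

### A.1 Proof of Lemma 1

Use the notation of Step 1 in Section 5.2, and put $\Theta_t=\mathbb E\operatorname{tr}\Sigma_t(X_t)\in[0,d]$. We have $X'=Z+\sqrt{1-h}\,\overline W_{t-1}$ and $X=X'+\sqrt h\,W_t$. The standard Gaussian vector $\xi=\sqrt h\,\overline W_{t-1}-\sqrt{1-h}\,W_t$ is independent of $(Z,W)$, and
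$$W_t=\sqrt h\,W-\sqrt{1-h}\,\xi .$$
Given $X$, the best affine estimator of $W$ from $W_t$ has error covariance
$$\Sigma-h\Sigma^2\big(h\Sigma+(1-h)I\big)^{-1}\preceq\Sigma-h\Sigma^2(I+h\Sigma)^{-1}.$$
The conditional mean of $W$ given $(X,X')$ has no larger mean square error. Its error covariance is $\mathrm{Cov}(Z\mid X')=(1-h)\Sigma_{t-1}(X_{t-1})$. Therefore
$$h\,\mathbb E\operatorname{tr}\big[\Sigma^2(I+h\Sigma)^{-1}\big]\le\Theta_t-(1-h)\Theta_{t-1}.$$

Where $\operatorname{tr}\Sigma\le1/h$, we have $\|\Sigma\|_{\rm F}^2\le2\operatorname{tr}[\Sigma^2(I+h\Sigma)^{-1}]$. Elsewhere $\operatorname{tr}\Sigma>2d$, so
$$\|\Sigma\|_{\rm F}\le2(\operatorname{tr}\Sigma-d)\le2\,\mathbb E[\|W\|^2-d\mid X],$$
and the right side has mean square at most $8d$. Hence $h\,\mathbb E\|\Sigma\|_{\rm F}^2\le2(\Theta_t-\Theta_{t-1})+10hd$. Summing over $t$ proves the lemma. ∎

### A.2 Proof of Lemma 2

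All expectations are under $\gamma$. Let $N=-\sum_j\partial_j^2+x\cdot\nabla$ act entrywise. It multiplies Hermite polynomials of degree $n$ by $n$, and $\partial_jN=(N+1)\partial_j$. We use standard facts about $N$ from Bogachev (1998).

**Step 1: a decomposition.** We claim that for each $\lambda>0$ there are $v\in H^1(\gamma)$ and a set $B$ with
$$\gamma(B)\le\frac a\lambda,\qquad(v,J_v)=(u,J_u)\ \text{a.e. off }B,\qquad\mathbb Ev=\mathbb Eu,\qquad\mathbb E\|J_v\|_{\rm F}^2\le\lambda a .\tag{12}$$
For matrix-valued $U,V\in H^1(\gamma)$, put $\mathcal E(U,V)=\mathbb E\langle\nabla U,\nabla V\rangle+\mathbb E\langle U,V\rangle$. Let $U$ minimize the continuous, coercive, convex functional
$$\tfrac12\mathcal E(U,U)+\lambda\,\mathbb E\|U\|_{\rm F}-\mathbb E\langle J_u,U\rangle .$$
Comparing $U$ with $U\pm sV$ and letting $s\downarrow0$ gives $|\mathbb E\langle J_u,V\rangle-\mathcal E(U,V)|\le\lambda\mathbb E\|V\|_{\rm F}$. By duality, there is a matrix field $G$ with $\|G\|_{\rm F}\le\lambda$ such that
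$$\mathcal E(U,V)=\mathbb E\langle J_u-G,V\rangle\qquad\text{for all }V.\tag{13}$$
Comparing $U$ with $(1\pm s)U$ gives $\mathbb E\langle G,U\rangle=\lambda\mathbb E\|U\|_{\rm F}$. So $G=\lambda U/\|U\|_{\rm F}$ a.e. on $B:=\{U\ne0\}$.

By (13), $(N+1)U=J_u-G\in L^2(\gamma)$, and so $U\in H^2(\gamma)$. The gradient of a Sobolev function vanishes a.e. on its zero set. Applying this twice, the first and second derivatives of $U$ vanish a.e. off $B$. In particular, $G=J_u$ a.e. off $B$.

Now test (13) with $V=U/\sqrt{\|U\|_{\rm F}^2+s^2}$. This $V$ is a monotone function of $U$, so $\mathcal E(U,V)\ge0$. Letting $s\to0$ gives $\lambda\gamma(B)\le\mathbb E[\|J_u\|_{\rm F}\mathbf 1_B]$. Consequently $\gamma(B)\le a/\lambda$ and $\mathbb E\|G\|_{\rm F}\le a$, whence $\mathbb E\|G\|_{\rm F}^2\le\lambda a$.

Set $v=u-\delta U\in H^1(\gamma)$, with $\delta$ applied to each row of $U$. The second and third claims of (12) are immediate. For any polynomial vector field $P$,
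$$\mathbb E\langle J_{\delta U},J_P\rangle=\mathbb E\langle\delta U,NP\rangle=\mathbb E\langle U,(N+1)J_P\rangle=\mathbb E\langle J_u-G,J_P\rangle .$$
Thus $\mathbb E\langle J_v,J_P\rangle=\mathbb E\langle G,J_P\rangle$. Letting $P\to v$ in $H^1(\gamma)$ gives $\mathbb E\|J_v\|_{\rm F}^2\le\mathbb E\|G\|_{\rm F}^2$, which completes (12).

**Step 2: part (a).** Let $\bar u=\mathbb Eu$. Then $\delta u=\langle w,\bar u\rangle+\delta(u-\bar u)$, and $\mathbb E|\langle w,\bar u\rangle|\le m$. By (5), (12) and the Gaussian Poincaré inequality, $\mathbb E(\delta(v-\bar u))^2\le2\lambda a$. Therefore
$$\gamma\big(|\delta(u-\bar u)|>\lambda\big)\le\gamma(B)+\frac{2\lambda a}{\lambda^2}\le\frac{3a}\lambda .$$
Integrating over $\lambda\in[T^{-2},1]$ gives $\mathbb E\min\{|\delta(u-\bar u)|,1\}\le T^{-2}+6a\log T$.

For the other bound, put $f=\|u-\bar u\|$ and $\varrho=\sqrt{\|w\|^2+d}$. Then $\|w\|\le\|w\|^2/\varrho+\sqrt d$. Gaussian integration by parts gives
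$$\mathbb E\big[f\|w\|^2/\varrho\big]=\mathbb E\operatorname{div}(fw/\varrho)\le a+\sqrt d\,\mathbb Ef .$$
Pisier's (1986) inequality states that $\mathbb Ef\le\frac\pi2\mathbb E\|J_u(w)w'\|$ for independent $w,w'\sim\gamma$, so $\mathbb Ef\le\frac\pi2a$. Hence
$$\mathbb E|\delta(u-\bar u)|\le\mathbb E\big[\|w\|f\big]+\sqrt d\,a\lesssim\sqrt d\,a .$$

**Step 3: part (b).** Take $\lambda=1$ in (12). Let $P_s=e^{-sN}$, so that $P_sv(x)$ is the mean of $v$ under $\mu_{s,x}=\mathcal N(e^{-s}x,(1-e^{-2s})I)$. For $j\ge1$, let $Q_j$ be the average of $P_s$ over $s\in[4^{-j},2\cdot4^{-j}]$. Define
$$\Gamma_1^2=\sum_{j\ge1}4^j\|v-Q_jv\|^2,\qquad\Gamma_2^2=\sup_{j\ge1}Q_j\big(\|J_v\|_{\rm F}^2\big).$$
On Hermite degree $n$, the operator $I-Q_j$ is a scalar between $0$ and $\min\{1,2n4^{-j}\}$. Since $\sum_j4^j\min\{1,2n4^{-j}\}^2\lesssim n$, we get $\mathbb E\Gamma_1^2\lesssim\mathbb E\|J_v\|_{\rm F}^2\le a$.

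The maximal ergodic theorem (Dunford and Schwartz, 1958, Section VIII.7) states that, for $f\ge0$ and $y>0$,
$$\gamma\Big(\sup_{\tau>0}\frac1\tau\int_0^\tau P_sf\,ds>y\Big)\le\frac{\mathbb Ef}y .$$
It follows that $\gamma(\Gamma_2>\frac1{16})\lesssim a$. So the set
$$\Omega=\big\{u=v,\ \|u\|\le\tfrac18,\ \Gamma_1\le\tfrac1{16},\ \Gamma_2\le\tfrac1{16}\big\}$$
satisfies $\gamma(\Omega^{\rm c})\lesssim m+a$.

Let $x,y\in\Omega$ be distinct. If $\|x-y\|>\frac12$, the claim follows from $\|u\|\le\frac18$. Otherwise, choose $j\ge1$ with $2^{-j-1}<\|x-y\|\le2^{-j}$. For $s\in[4^{-j},2\cdot4^{-j}]$,
$$\chi^2(\mu_{s,y}\,\|\,\mu_{s,x})=\exp\Big(\frac{\|x-y\|^2}{e^{2s}-1}\Big)-1\le1 .$$
By Cauchy–Schwarz and the Poincaré inequality for $\mu_{s,x}$,
$$\|P_sv(y)-P_sv(x)\|^2\le2s\,P_s\big(\|J_v\|_{\rm F}^2\big)(x).$$
Averaging over $s$ gives $\|Q_jv(y)-Q_jv(x)\|\le2\cdot2^{-j}\Gamma_2(x)$. Therefore
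$$\|u(x)-u(y)\|\le2^{-j}\big(\Gamma_1(x)+\Gamma_1(y)+2\Gamma_2(x)\big)\le\tfrac12\|x-y\| .\qquad∎$$

### A.3 Proof of Lemma 3

Suppose the lemma fails, and put $F(A)=K\|A\|-|\operatorname{tr}A|$. Then $\operatorname{avg}F(J_u)\ge0$ for all smooth periodic $u$. By mollification, the same holds for all Lipschitz periodic $u$. Taking the infimum over the latter class, define
$$f(\xi)=\inf_u\operatorname{avg}F(\operatorname{diag}\xi+J_u),\qquad\xi\in\mathbb R^d .$$
We have $f(0)=0$, and $F$ is Lipschitz, so $f$ is finite and Lipschitz. Moreover, $f(s\xi)=|s|f(\xi)$ for real $s$, and $f(\pm(1,\dots,1))\le K-d<0$.

**Step 1: $f$ is convex in each coordinate.** Fix $\xi$, an index $j$, a number $s$, and smooth periodic fields $u_+,u_-$. The function $z(x_j)=\operatorname{dist}(x_j,2\pi\mathbb Z)$ has slope $\pm1$ on two half-periods $I_\pm$. Let $\chi_\pm$ be smooth periodic functions with values in $[0,1]$, supported in $I_\pm$. For an integer $n$, consider
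$$u(x)=s\,z(x_j)e_j+\frac1n\sum_\pm\chi_\pm(x_j)\,u_\pm(nx).$$
For $x_j\in I_\pm$, we have $J_u(x)=\pm s\,e_je_j^\top+\chi_\pm(x_j)J_{u_\pm}(nx)+o(1)$ as $n\to\infty$. Let $n\to\infty$, then let $\chi_\pm\uparrow\mathbf 1_{I_\pm}$, and finally optimize over $u_\pm$. This gives
$$f(\xi)\le\tfrac12f(\xi+se_j)+\tfrac12f(\xi-se_j).$$
As $f$ is continuous, it is convex in $\xi_j$.

**Step 2: a contradiction.** We claim that any Lipschitz, positively homogeneous function $f$ on $\mathbb R^k$ that is convex in each coordinate satisfies $f(\xi)+f(-\xi)\ge0$. For $k=1$, this is convexity.

For $k>1$, fix $\xi'\in\mathbb R^{k-1}$. The function $s\mapsto f(s,\xi')-sf(1,0)$ is convex. It is bounded on $[0,\infty)$ by the Lipschitz property, so it is nonincreasing on $\mathbb R$. Its limit $\tilde f(\xi')$ as $s\to\infty$ thus obeys
$$f(s,\xi')\ge sf(1,0)+\tilde f(\xi')\qquad\text{for all }s\in\mathbb R .$$
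The function $\tilde f$ inherits the three properties of $f$. By induction,
$$f(s,\xi')+f(-s,-\xi')\ge\tilde f(\xi')+\tilde f(-\xi')\ge0 .$$
This proves the claim, which contradicts $f(\pm(1,\dots,1))<0$. ∎
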